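# Exact Convergence Rate and a Local Limit Theorem for Slow Learning in Macroeconomic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares learning in a multivariable autoregressive economy when the largest real part $\alpha$ of the eigenvalues $\mu_i$ of the linearized learning dynamics lies in $(-1/2,0)$. If the model is twice continuously differentiable and the shocks, which are i.i.d. with all moments, excite the slowest modes, then on almost every convergent path the error is exactly of order $t^{\alpha}(\log t)^{\nu-1}$. Here $\nu$ is the size of the largest leading Jordan block. The reason is that the limit of the normalized error has a density, even for discrete shocks.

Suppose further that the model is smooth enough, the noise covariance is nonsingular, and the estimates are kept in a Lyapunov level set on which the price dynamics contract. Then the density is bounded, Hölder continuous and positive, and a local limit theorem holds. For every $\gamma\in(-\alpha,1/2]$ other than the numbers $-\mathrm{Re}\,\mu_i$, the probability of an error below $Kt^{-\gamma}$ is asymptotic to a positive constant times $t^{-\sum_i(\gamma+\mathrm{Re}\,\mu_i)^+}$. The hyperinflation model serves as an example.

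## 1 Introduction

When agents forecast prices by regression, their forecasts move the prices that enter the next regression. Marcet and Sargent (1989) gave conditions under which the estimates $\theta_t$ in such a loop settle at an equilibrium $\theta_f$. The speed depends on the eigenvalues $\mu_i$ of the linearized learning dynamics, and above all on $\alpha=\max_i\mathrm{Re}\,\mu_i$. Theorem 1 of Johansson (1994) distinguishes two classes. For $\alpha<-1/2$, the vector $\sqrt t(\theta_t-\theta_f)$ is asymptotically normal. For $-1/2<\alpha<0$, the vector $t^\gamma(\theta_t-\theta_f)$ tends to zero in probability whenever $\gamma<|\alpha|$. The second statement is only an upper bound, and it is the one we improve.

The closest general result is Theorem 2.2 of Zhang (2016), which extends a result in Duflo (1997). It describes the error of a stochastic approximation almost surely at the scale $t^\alpha(\log t)^{\nu-1}$. The description involves random coefficients which are not shown to be nonzero. Maulik, Roy and Sadhukhan (2024) add higher-order terms in dimension one, and list the distribution of the coefficient in their model as an open problem. In economics, Christopeit and Massmann (2018) analyze a scalar linear learning recursion with a constant regressor. Christiano, Eichenbaum and Johannsen (2026) characterize the speed of learning in a class of multivariate models.

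Our contribution concerns the distribution of the random coefficients in the full nonlinear least-squares algorithm. Theorem 1 shows, under smoothness and an excitation condition, that they have a joint density. This gives the exact rate on almost every convergent path. Theorem 2 adds a global stability assumption and nonsingular noise. It finds the asymptotic probability that the agents are more accurate than the typical rate allows, at scales down to $t^{-1/2}$, with finitely many exponents excluded. At the last scale it is a counterpart, for the second class, of the central limit theorem of the first. As far as we know, both the density statements and this local limit theorem are new. The existence of an almost sure limit for the leading modes is a result of Zhang's type, and we do not claim it as new.

Several ideas come from elsewhere. We treat the Markov noise by a Poisson equation, as in Benveniste, Métivier and Priouret (1990), and our nonlinear coordinates follow the construction of Sternberg (1957). Densities were obtained from conditional Gaussian approximations by Fournier and Printems (2010) and Debussche and Romito (2014). We iterate such an approximation over all scales, in the supremum norm. For linear urns, densities of the corresponding limits are known, see Chauvin, Pouyanne and Sahnoun (2011). The nonvanishing of the limit is related to the avoidance of unstable points, Pemantle (1990). Exponents like ours occur in exit problems for diffusions with small noise, Mikami (1995) and Bakhtin and Chen (2019).

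Section 2 presents the model. Section 3 states the theorems and applies them to hyperinflation, and Section 4 concludes. The assumptions are listed in Appendix A and the proofs are in Appendix B.

## 2 Model Set-Up

We begin with the example.

EXAMPLE—*Hyperinflation Model*

In the version of Cagan's (1956) model used by Johansson (1994), the log price $y_t$, the money supply term $x_t$ and the forecast $\hat y_{t+1}$ obey

$$y_t=\lambda\hat y_{t+1}+x_t,\qquad x_t=\rho x_{t-1}+e_t,\qquad \hat y_{t+1}=\theta_{t-1}x_t,$$

where $0<\lambda<1$, $|\rho|<1$ and $Ee_t^2=\sigma_e^2>0$. The agents regress $y_t$ on $\varphi_t=x_{t-1}$. With $z_t=[y_t\ \ x_t\ \ x_{t-1}]^T$,

$$z_t=\begin{bmatrix}0&\rho(\lambda\theta_{t-1}+1)&0\\0&\rho&0\\0&1&0\end{bmatrix}z_{t-1}+\begin{bmatrix}\lambda\theta_{t-1}+1\\1\\0\end{bmatrix}e_t .$$

□

In general the state follows

$$z_t=T(\theta_{t-1})z_{t-1}+V(\theta_{t-1})e_t. \tag{1}$$

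The regressand $y_t\in\mathbb R$ and the regressor $\varphi_t\in\mathbb R^\eta$ are fixed linear functions of $z_t$, which may contain lags. The agents compute

$$\hat R_t=R_{t-1}+\frac1t(\varphi_t\varphi_t^T-R_{t-1}),\qquad \hat\theta_t=\theta_{t-1}+\frac1t\hat R_t^{-1}\varphi_t(y_t-\varphi_t^T\theta_{t-1}). \tag{2}$$

If $(\hat\theta_t,\hat R_t)$ lies in a given set $\mathcal K$, it becomes $(\theta_t,R_t)$. Otherwise the update is rejected and the old values are kept. This is the modified algorithm of Johansson (1994). Ordinary recursive least squares is the case where $\mathcal K$ contains all pairs with $R$ positive definite. The shocks need not be Gaussian or have a density.

## 3 Exact Convergence Rate of Agents' Learning

Let $E_\theta$ refer to the stationary solution of (1) with the estimate frozen at $\theta$, and put

$$f(\theta)=E_\theta\{\varphi_t(y_t-\varphi_t^T\theta)\},\qquad g(\theta)=E_\theta\{\varphi_t\varphi_t^T\}.$$

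The equilibrium satisfies $f(\theta_f)=0$ and $R_f=g(\theta_f)$. Write $\vartheta=\theta-\theta_f$ and $X=(\vartheta,R-R_f)$. The associated differential equation and its Jacobian at zero are

$$\frac{dX}{ds}=h(X)=\big(R^{-1}f(\theta),\ g(\theta)-R\big),\qquad J=\begin{bmatrix}A&0\\ *&-I\end{bmatrix}, \tag{3}$$

where $A=R_f^{-1}f_\theta(\theta_f)$. Let $\mu_1,\dots,\mu_\eta$ be the eigenvalues of $A$. **Throughout, $\alpha=\max_i\mathrm{Re}\,\mu_i\in(-1/2,0)$.** Let $\nu$ be the size of the largest Jordan block with $\mathrm{Re}\,\mu_i=\alpha$. We write $t^A=e^{A\log t}$ and $B=A+\frac12I$.

With $w_t=y_t-\varphi_t^T\theta_f$, the long-run covariance of the noise is

$$D=\lim_{n\to\infty}\frac1n\,\mathrm{Cov}_{\theta_f}\Big(\sum_{t=1}^nR_f^{-1}\varphi_tw_t\Big).$$

Suppose the equilibrium is rational, in the sense that $\varphi_t$ is known at time $t-1$ and $w_t$ has conditional mean zero. Then $w_t$ is a linear function of $e_t$, and $D=E\{w_t^2\}R_f^{-1}$. This is positive definite unless the forecasts are perfect.

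Call $\gamma$ *admissible* if $|\alpha|<\gamma\le1/2$ and $\gamma\ne-\mathrm{Re}\,\mu_i$ for all $i$. Given such a $\gamma$, an eigenvalue is *slow* if its real part exceeds $-\gamma$. Let $\Pi_\mu$ be the spectral projections of $A$, let $\Pi$ be their sum over the distinct slow eigenvalues, and let $\mathcal S\subset\mathbb R^\eta$ be the range of $\Pi$. Put

$$k=\dim\mathcal S,\qquad r=\lceil\gamma/|\alpha|\rceil\ge2,\qquad \kappa=\sum_{i=1}^\eta(\gamma+\mathrm{Re}\,\mu_i)^+ .$$

Powers of the slowest mode can be larger than another slow mode, so the error must in general be normalized by a polynomial. Consider the complex polynomials $\pi(X)$ of degree less than $r$ with $\pi(0)=0$. Let $\mathcal L\pi$ be the Taylor polynomial of degree $r-1$ of $\pi_Xh$, and let $Q_\mu$ be the spectral projections of $\mathcal L$. Applying these operators to each component, define

$$\Phi(s,\cdot)=\sum_{\mu\text{ slow}}\Phi_\mu(s,\cdot),\qquad \Phi_\mu(s,\cdot)=e^{-s\mathcal L}Q_\mu[\Pi_\mu\vartheta]. \tag{4}$$

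Conjugate eigenvalues give conjugate terms, so $\Phi$ is real. If $\gamma\le2|\alpha|$, then simply $\Phi(\log t,X)=t^{-A}\Pi(\theta-\theta_f)$.

Let $\Omega_c$ be the event that $(\theta_t,R_t)\to(\theta_f,R_f)$.

**THEOREM 1**

*Let $\gamma$ be admissible and let Assumptions 1–4 in Appendix A hold.*

*(a) Almost surely on $\Omega_c$, $\Phi(\log t,X_t)$ converges to a vector $W\in\mathcal S$. If $\gamma<\min\{2|\alpha|,1/2\}$, then also $t^\gamma(\theta_t-\theta_f-t^AW)\to0$.*

*(b) The measure $\Pr\{\Omega_c,\ W\in\cdot\,\}$ is absolutely continuous on $\mathcal S$.*

*(c) Almost surely on $\Omega_c$,*

$$0<\liminf_{t\to\infty}\frac{|\theta_t-\theta_f|}{t^\alpha(\log t)^{\nu-1}}\le\limsup_{t\to\infty}\frac{|\theta_t-\theta_f|}{t^\alpha(\log t)^{\nu-1}}<\infty .$$

□

**THEOREM 2**

*Let $\gamma$ be admissible, let Assumptions 1–3 and 5 hold, and let $D$ be positive definite.*

*(a) $\Pr\{\Omega_c\}=1$, and $W$ has a density $p$ on $\mathcal S$ that is bounded, Hölder continuous and everywhere positive.*

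*(b) For every continuous function $\psi$ on $\mathbb R^\eta$ with compact support,*

$$\lim_{t\to\infty}t^\kappa E\,\psi\big(t^\gamma(\theta_t-\theta_f)\big)=p(0)\int_{\mathcal S}E\,\psi(a+G)\,da. \tag{5}$$

*Here $G=0$ if $\gamma<1/2$. If $\gamma=1/2$, then $G\sim\mathcal N(0,P)$ with*

$$P=\int_0^\infty e^{sB}(I-\Pi)D(I-\Pi)^Te^{sB^T}ds .$$

*In particular, for each $K>0$, $t^\kappa\Pr\{|\theta_t-\theta_f|\le Kt^{-\gamma}\}$ has a finite positive limit.* □

*Proof:* Both theorems are proved in Appendix B. □

For Theorem 1(c) we may take $\gamma$ just above $|\alpha|$. It then suffices that $T$ and $V$ are twice continuously differentiable and that the modes with real part $\alpha$ are excited. Under these conditions Johansson's range of exponents cannot be enlarged, even by its endpoint.

We drop his Gaussian assumption, but we ask for excitation and for slightly more smoothness, in particular a second derivative of $V$. The excitation condition cannot just be deleted. If $y_t=\lambda\theta_{t-1}\varphi_t$ with i.i.d. regressors and $1/2<\lambda<1$, agents who start at $\theta_f=0$ stay there.

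At $\gamma=1/2$, formula (5) shows what remains of the central limit theorem in the second class. The fast modes are still Gaussian, with a covariance solving the usual Lyapunov equation on their subspace. In the slow modes the normal law is replaced by Lebesgue measure, and the mass of a ball decays like $t^{-\kappa}$. The typical rate depends only on the leading eigenvalues, whereas every slow eigenvalue enters $\kappa$.

EXAMPLE—*Hyperinflation Model (cont'd)*

Here $g=R_f=\sigma_e^2/(1-\rho^2)$ and $f(\theta)=[(\lambda\rho-1)\theta+\rho]R_f$. Hence

$$\theta_f=\frac{\rho}{1-\lambda\rho},\qquad\alpha=\lambda\rho-1,\qquad D=\frac{1-\rho^2}{(1-\lambda\rho)^2}>0 .$$

Let $\lambda\rho>1/2$, and let $\mathcal K$ be any ellipse $U=\vartheta^2/a^2+(R-R_f)^2/b^2\le1$ with $0<b<R_f$. Away from the equilibrium,

$$U_Xh=-2(1-\lambda\rho)\frac{R_f}{R}\frac{\vartheta^2}{a^2}-2\frac{(R-R_f)^2}{b^2}<0.$$

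For bounded $\theta$, the matrix $T(\theta)$ contracts in the norm $|z_2|+\varepsilon(|z_1|+|z_3|)$ if $\varepsilon$ is small. So both theorems apply to any shocks satisfying Assumption 1, coin tosses included.

Thus $t^{1-\lambda\rho}(\theta_t-\theta_f)\to W$ almost surely, and $W$ has a positive density $p$. The nonlinear terms of (4) vanish in the limit by Lemmas 3 and 4 below, so $W$ is the same for all $\gamma$. For $1-\lambda\rho<\gamma\le1/2$,

$$\Pr\{|\theta_t-\theta_f|\le Kt^{-\gamma}\}\sim2Kp(0)\,t^{1-\lambda\rho-\gamma}.$$

The agents eventually stay on one side of $\theta_f$, and each side has positive probability from every initial belief in $\mathcal K$. For $\lambda=\rho=0.9$ the error is of order $t^{-0.19}$, and the chance of an error below $Kt^{-1/2}$ is of order $t^{-0.31}$. □

## 4 Conclusions

For smooth models whose slowest modes are excited, slow learning proceeds at the exact rate $t^\alpha(\log t)^{\nu-1}$ on almost every convergent path. With enough smoothness, global stability and nonsingular noise, we also found the asymptotic probability of an unusually accurate estimate, and the distribution of the error when this happens. The threshold exponents $\gamma=-\mathrm{Re}\,\mu_i$ in the local limit theorem, and models with unexcited slow modes, are not covered.

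## A Assumptions

Assumptions 3 and 4 refer to the chosen admissible $\gamma$. They remain true for any smaller admissible $\gamma$.

1. The $e_t$ are i.i.d., with mean zero and all moments finite. The set $\mathcal K$ is a Borel set of pairs $(\theta,R)$ with $R$ symmetric positive definite, and $T,V$ are Borel. The recursion starts at a time $t_0\ge1$ from nonrandom values, with $(\theta_{t_0},R_{t_0})\in\mathcal K$.

2. The eigenvalues of $T(\theta_f)$ lie inside the unit circle, $f(\theta_f)=0$, and $(\theta_f,R_f)$ is an interior point of $\mathcal K$.

3. The maps $T$ and $V$ are $C^r$ near $\theta_f$.

4. (Excitation.) We have $vDv^*>0$ for every left eigenvector $v$ of $A$ with a slow eigenvalue. This holds if $D$ is positive definite.

5. (Global stability.) There is an open set $O$ of pairs with $R$ positive definite, on which $T,V$ are $C^2$ and $\|T(\theta)\|\le q$, for a fixed operator norm and some $q\in(0,1)$. There is $U\in C^2(O)$ such that $\mathcal K=\{U\le1\}$ and this set is compact. The function $U$ vanishes at the equilibrium, while $U>0$ and $U_Xh<0$ elsewhere in $\mathcal K$.

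## B Proofs of Theorems 1 and 2

In Lemmas 1–7 we impose Assumptions 1–5. Lemmas 1–3 compare the algorithm with (3). Lemma 4 gives coordinates in which the slow modes have no drift, and Lemma 5 shows that their increments are nearly Gaussian. Lemmas 6 and 7 produce the density and its positivity. We then remove Assumption 5 for Theorem 1, and finally prove (5).

The positive constants $C,c$ may change from line to line. Put

$$\beta=|\alpha|/4,\qquad\delta=\beta/2,\qquad\varepsilon_0=\delta/(2k),\qquad\tau=\mathrm{tr}(B|_{\mathcal S}).$$

The eigenvalues of $B$ on $\mathcal S$ have real parts in $(0,\frac12-4\beta]$. We regard $\mathcal K$ as a set of values of $X$, write $\Pi X=\Pi\vartheta$, and let $\Psi_u$ be the flow of (3). Choose an inner product and $c_0>0$ such that the ball $|X|\le3c_0$ lies in $\mathcal K$ and $\langle X,h(X)\rangle\le-2\beta|X|^2$ on it.

**DEFINITION 1**

Events indexed by $n$ hold *with overwhelming probability* (w.o.p.) if their complements have probability at most $C_jn^{-j}$ for every $j$. We write $Y=\tilde O(a)$ if $|Y|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$. The constants are uniform in the other time indices and in the starting states considered. □

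Polynomially many such events can be intersected. We often use the following estimate. Let $\zeta_t$, $n<t\le m\le4n$, be martingale differences with $\|\zeta_t\|_{L^j}\le C_jn^C$ for all $j$. If $\zeta_t=\tilde O(a_t)$ with nonrandom $a_t\ge n^{-2}$, then

$$\sum_t\zeta_t=\tilde O\Big(\big(\textstyle\sum_ta_t^2\big)^{1/2}\Big). \tag{6}$$

Indeed, Hölder's inequality gives $\|\zeta_t\|_{L^j}\le C_{j,\varepsilon}n^\varepsilon a_t$, and the inequalities of Burkholder and Markov give (6).

By Assumption 5, $|z_t|\le q^{t-n}|z_n|+\Xi_t$, where $\Xi_t=C\sum_{i\ge0}q^i|e_{t-i}|$ has all moments. This supplies the moment bounds in every use of (6). A diagonal argument gives a nondecreasing sequence $1\le\omega_n=n^{o(1)}$ with $\Xi_n\le(1-q)\omega_n$ w.o.p. Hence $|z_n|\le\omega_n$ w.o.p.

The pair $(X_t,z_t)$ is a Markov chain, so conditioning on the past amounts to restarting it. A *start at $n$* means any nonrandom state with $X_n\in\mathcal K$ and $|z_n|\le\omega_n$. After such a start, w.o.p. $|z_t|\le\omega_t$ for $n\le t\le4n$. The state at time $n$ is *regular* if $|z_n|\le\omega_n$ and $|X_n|\le n^{-\beta}$.

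Let $H(X,z)=(R^{-1}\varphi(y-\varphi^T\theta),\ \varphi\varphi^T-R)$, which is quadratic in $z$. The operator $\mathcal T_\theta\pi(z)=E\pi(T(\theta)z+V(\theta)e_t)$ has spectral radius less than one on the quadratic polynomials modulo constants. So there is a unique quadratic polynomial $\hat H(X,\cdot)$ without constant term such that $\hat H-\mathcal T_\theta\hat H-H$ is constant in $z$. Integration against the stationary law shows that the constant is $-h(X)$. Both $h$ and the coefficients of $\hat H$ are as smooth in $X$ as $T$ and $V$ are.

With $b=\mathcal T_\theta\hat H$, the variables $\xi_t=\hat H(X_{t-1},z_t)-b(X_{t-1},z_{t-1})$ are martingale differences, and

$$H(X_{t-1},z_t)=h(X_{t-1})+\xi_t+b(X_{t-1},z_{t-1})-b(X_{t-1},z_t). \tag{7}$$

Let $\xi_t^\theta$ be the $\theta$-component of $\xi_t$. In the stationary process frozen at $X=0$ the last two terms of (7) telescope, so there $\mathrm{Cov}(\xi_t^\theta)=D$.

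**LEMMA 1**

*Start at $n$. Let $\psi(s,X)$ have continuous first and second derivatives bounded by one, for $\log n\le s\le\log4n$ and $X$ in a fixed neighborhood of $\mathcal K$. Put $s_t=\log t$, and let $\hat X_t$ be the proposal (2). For $n\le l<m\le4n$,*

$$\sum_{t=l+1}^m\big[\psi(s_t,\hat X_t)-\psi(s_{t-1},X_{t-1})\big]=\sum_{t=l+1}^m\frac1t\big(\psi_s+\psi_Xh+\psi_X\xi_t\big)+\tilde O(1/n),$$

*with the functions on the right evaluated at $(s_{t-1},X_{t-1})$.* □

*Proof:* Since $\hat R_t\ge R_{t-1}/2$, we have $\hat R_t^{-1}-R_{t-1}^{-1}=\tilde O(1/n)$. Therefore $\hat X_t-X_{t-1}=H(X_{t-1},z_t)/t+\tilde O(n^{-2})$. By Taylor's formula, each term on the left equals $(\psi_s+\psi_XH)/t+\tilde O(n^{-2})$.

Insert (7). It remains to bound $\sum_t[c_t(z_{t-1})-c_t(z_t)]$, where $c_t(z)=t^{-1}\psi_X(s_{t-1},X_{t-1})b(X_{t-1},z)$. We have $X_t-X_{t-1}=\tilde O(1/n)$ whether or not the update is rejected. Thus $c_{t+1}(z_t)-c_t(z_t)=\tilde O(n^{-2})$, and summation by parts gives $\tilde O(1/n)$. □

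**LEMMA 2**

*Start at $n$ with $|X_n|\le c_0$. Then w.o.p. no update in $(n,4n]$ is rejected, and*

$$X_m=\Psi_{\log(m/n)}(X_n)+\tilde O(\sqrt{m-n}/n),\qquad n<m\le4n. \tag{8}$$

*If the start is regular, then $X_m=\tilde O(n^{-\beta})$, and the state at $m$ is regular w.o.p. provided that $m-n\ge n^{4\beta}$.* □

*Proof:* Lemma 1 with $\psi=X$, together with (6), gives

$$\sum_{t=n+1}^m(\hat X_t-X_{t-1})=\sum_{t=n+1}^m\frac{h(X_{t-1})}t+\tilde O(\sqrt{m-n}/n).$$

The sampled flow satisfies the same relation with error $O(1/n)$. The discrete Gronwall inequality gives (8) until the first rejection or exit from $|X|\le2c_0$. Until then $|X_t|\le c_0+o(1)$ and the proposed steps are $o(1)$, so w.o.p. neither occurs.

For a regular start, $|\Psi_{\log(m/n)}(X_n)|\le(m/n)^{-2\beta}n^{-\beta}$. This is below $m^{-\beta}$ by at least $cn^{-\beta}(m-n)/n$. If $m-n\ge n^{4\beta}$, the margin is at least $cn^\beta\sqrt{m-n}/n$, which covers the error in (8). □

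Split $X=X'+X''$ along the spectral subspaces of $J$ with real parts above and below $-\gamma$. By the form of $J$ in (3), the $\theta$-components of $X'$ and $X''$ are $\Pi\vartheta$ and $(I-\Pi)\vartheta$, and $|X'|$ is comparable to $|\Pi X|$.

**LEMMA 3**

*From the original initial values, $X_n=\tilde O(n^\alpha)$. In particular, the state at $n$ is regular w.o.p. There is $\gamma_1>\gamma$ such that, for every $\varrho>0$,*

$$\big(|X_n''|-\varrho|X_n'|\big)^+=\tilde O(n^{-\gamma_1}+n^{-1/2}),\qquad X_n''=\tilde O(n^{-\gamma_1}+n^{-1/2}+n^{2\alpha}). \tag{9}$$

□

*Proof:* W.o.p. $\hat X_t\in O$, and then $U(X_t)\le U(\hat X_t)$, because a rejected proposal has $U>1$. Lemma 1 and (6) give

$$U(X_m)-U(X_l)\le\sum_{t=l+1}^m\frac{(U_Xh)(X_{t-1})}t+\tilde O(n^{-1/2}).$$

Fix a small $u>0$. We have $U_Xh\le0$ on $\mathcal K$, and $U_Xh\le-c_u<0$ where $u\le U\le1$. Let $3/2\le m/n\le2$. Distinguishing whether $U$ falls below $u$ during $[n,m)$, we get w.o.p.

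$$U(X_m)\le\max\{2u,\ U(X_n)-c_u/4\}.$$

A bounded number of such blocks shows that $X_n$ lies w.o.p. in any prescribed neighborhood of zero.

Fix $\varepsilon>0$, and use the times $\lceil n2^{-i}\rceil\ge n^\varepsilon$ as endpoints of blocks $[l,m]$. Their ratios $M=m/l$ lie in $[3/2,2]$. By (8), w.o.p. on all these blocks $X_l$ is as small as we please, and

$$|X_m-M^JX_l|\le C|X_l|^2+l^{\varepsilon-1/2}. \tag{10}$$

If a quantity $v$ is bounded above and $v_m\le M^{-a}v_l+Cl^{\varepsilon-a'}$ on each block, iteration gives

$$v_n\le Cn^{-(1-\varepsilon)a}+Cn^{\varepsilon-\min(a,a')}\log n. \tag{11}$$

For any $a<|\alpha|$, this applies to $v=|X|$ in a norm adapted to $J$, with $a'=1/2$. Hence $X_n=\tilde O(n^\alpha)$.

Choose $\gamma<\gamma_1<\gamma_2$ such that $J$ has no eigenvalue with real part in $[-\gamma_2,-\gamma]$. Choose norms with $|e^{sJ}X''|\le e^{-\gamma_2s}|X''|$ and $|e^{sJ}X'|\ge e^{-\gamma s}|X'|$ for $s\ge0$. Since $\varrho$ is arbitrary, the choice of norms does not affect (9). For $v=|X''|-\varrho|X'|$, (10) gives

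$$v_m\le M^{-\gamma_1}v_l-c\big(|X_l''|+\varrho|X_l'|\big)+C|X_l|^2+Cl^{\varepsilon-1/2}.$$

The negative term absorbs the quadratic one, and (11) yields the first bound in (9). For the second, take $v=|X''|$ and use $|X_l|^2\le l^{\varepsilon+2\alpha}$. □

**LEMMA 4**

*There is an $\mathcal S$-valued $C^2$ function $F(s,X)$, $s\ge0$, with $F_s+F_Xh=0$ for $X$ near zero. With $\Lambda=C(1+s)^C$, the product of $e^{sA}$ and any first or second derivative of $F$ is bounded by $\Lambda$. On $\mathcal K$,*

$$|e^{sA}F_X-\Pi|\le\Lambda|X|,\qquad|e^{sA}F-\Pi X|\le\Lambda|X|^2,\qquad|e^{sA}(F-\Phi)|\le\Lambda|X|^r. \tag{12}$$

□

*Proof:* If $\pi$ has linear part $vX$, then $\mathcal L\pi$ has linear part $vJX$. Hence $\Phi_\mu$ has linear part $e^{-sA}\Pi_\mu\vartheta$. It takes values in the range of $\Pi_\mu$, and its coefficients are $e^{-s\mu}$ times polynomials in $s$. So the coefficients of $e^{sA}\Phi_\mu$ are polynomials in $s$.

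Put $\Upsilon_\mu=(\Phi_\mu)_s+(\Phi_\mu)_Xh$. By the definition of $\mathcal L$, this is a finite sum of terms $s^ie^{-s\mu}\chi(X)$, where $\chi$ is $C^r$ and its derivatives of order $j\le2$ are $O(|X|^{r-j})$.

Since $-\mathrm{Re}\,\mu<\gamma\le r|\alpha|$, we can choose $a<|\alpha|$ with $ra+\mathrm{Re}\,\mu>0$ for every slow $\mu$. For small $X$ we have $|\Psi_u(X)|\le Ce^{-au}|X|$. The variational equations bound the first two $X$-derivatives of $\Psi_u$ by $Ce^{-au}$. Define

$$F_\mu(s,X)=\lim_{u\to\infty}\Phi_\mu(s+u,\Psi_u(X))=\Phi_\mu(s,X)+\int_0^\infty\Upsilon_\mu(s+u,\Psi_u(X))\,du .$$

A derivative of the integrand of total order at most two, and of order $j$ in $X$, is bounded by

$$C(1+s+u)^Ce^{-s\mathrm{Re}\,\mu}e^{-(ra+\mathrm{Re}\,\mu)u}|X|^{r-j}.$$

This is integrable in $u$, so $F=\sum_\mu F_\mu$ is $C^2$ and satisfies the bounds near zero. The limit formula shows that $F(s+u,\Psi_u(X))$ is constant in $u$, which gives the differential equation. Finally, multiply $F$ by a smooth cutoff in $X$. □

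Put $W_t=F(\log t,X_t)$. After a regular start at $n$, apply Lemma 1 to $n^AF$, whose derivatives are bounded by a power of $\log n$. By Lemma 2, (12) and (6), for $n<m\le4n$,

$$n^B(W_m-W_n)=\frac1{\sqrt n}\sum_{t=n+1}^m(n/t)^{A+I}\Pi\xi_t^\theta+\tilde O\Big(n^{-\beta}\sqrt{\tfrac{m-n}n}+n^{-1/2}\Big). \tag{13}$$

In particular the left side is $\tilde O(1)$. On $\mathcal S$ we have $\|M^{-B}\|\le CM^{-c}$ for $M\ge1$. Summing over dyadic blocks and using Lemma 3, we find that $W_t$ converges almost surely to a limit $W$, and

$$n^B(W-W_n)=\tilde O(1). \tag{14}$$

Below, $\|\psi\|_{C^3}$ is the sum of the supremum norms of $\psi$ and its first three derivatives. Changing the covariance of a centered Gaussian vector $G$ by a matrix $\Delta$ changes $E\psi(G)$ by at most $C|\Delta|\,\|\psi\|_{C^3}$.

**LEMMA 5**

*Start at $n$ from a regular state, and let $n^{4\beta}\le\ell\le3n$. Let $a_t$ be uniformly bounded nonrandom matrices, and suppose that*

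$$Z=\ell^{-1/2}\sum_{t=n+1}^{n+\ell}a_t\xi_t^\theta+\tilde O(n^{-\beta}),\qquad G\sim\mathcal N\Big(0,\ \ell^{-1}\sum_ta_tDa_t^T\Big).$$

*Then $|E\psi(Z)-E\psi(G)|\le Cn^{-\delta}\|\psi\|_{C^3}$.* □

*Proof:* Cut the time interval into pieces of length $\lceil\sqrt\ell\rceil$, the last possibly shorter. On a piece beginning after time $l$, run $z_t^0=T(\theta_f)z_{t-1}^0+V(\theta_f)e_t$ from $z_l^0=0$. Put $\xi_t^0=\hat H(0,z_t^0)-b(0,z_{t-1}^0)$. These are again martingale differences.

Since $X_t=\tilde O(n^{-\beta})$, both $z_t-z_t^0$ and $\xi_t-\xi_t^0$ are $\tilde O(n^{-\beta}+q^{t-l})$. By (6), replacing $\xi_t$ with $\xi_t^0$ changes $Z$ by $\tilde O(n^{-\beta}+\ell^{-1/4})=\tilde O(n^{-\beta})$.

After this replacement, the normalized sums over the pieces are independent and centered. By Burkholder's inequality their third absolute moments add up to $O(\ell^{-1/4})$. Lindeberg's replacement of these sums, one at a time, by Gaussian vectors with the same covariances costs $O(\ell^{-1/4})\|\psi\|_{C^3}$.

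Comparison with the stationary frozen process shows that the $\theta$-component of $\xi_t^0$ has covariance $D+O(q^{t-l})$. The total covariance therefore differs from that of $G$ by $O(\ell^{-1/2})$. □

Define covariances on $\mathcal S$ by

$$\Sigma_M=\int_0^{\log M}e^{-sB}\Pi D\Pi^Te^{-sB^T}ds,\qquad\Sigma=\Sigma_\infty=\Sigma_M+M^{-B}\Sigma M^{-B^T}.$$

The complex covectors $v$ on $\mathcal S$ with $v\Sigma v^*=0$ are those with $ve^{-sB}\Pi D=0$ for all $s$. They form an invariant subspace, which contains no eigenvector by Assumption 4. Hence $\Sigma$ is positive definite on $\mathcal S$. Let $\mathfrak n$ be the density of $\mathcal N(0,\Sigma)$, and put

$$p_n(w)=n^\tau E\,\mathfrak n\big(n^B(w-W_n)\big).$$

This is the density of $W_n+n^{-B}G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $W_n$. Since $\mathfrak n$ is bounded below on the unit ball, a covering by unit balls gives

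$$\Pr\{|n^B(w-W_n)|\le K\}\le CK^kn^{-\tau}\|p_n\|_\infty,\qquad K\ge1. \tag{15}$$

**LEMMA 6**

*The limit $W$ has a bounded Hölder continuous density $p$, and $\|p_n-p\|_\infty\le Cn^{-\delta/2}$.* □

*Proof:* Let $M=m/n\in[2,4]$, and put

$$y=n^B(w-W_n),\qquad Z=n^B(W_m-W_n),\qquad\psi=M^\tau\mathfrak n(M^B\,\cdot\,).$$

Then $p_m(w)-p_n(w)=n^\tau E\{\psi(y-Z)-\mathfrak n(y)\}$. By the identity for $\Sigma$, the convolution of $\psi$ with $\mathcal N(0,\Sigma_M)$ is $\mathfrak n$.

Condition on a regular state at $n$. Lemma 5 applies to (13), and its covariance is a Riemann sum equal to $\Sigma_M+O(1/n)$. So the conditional expectation of $\psi(y-Z)-\mathfrak n(y)$ is $O(n^{-\delta})$.

If $|y|>2n^{\varepsilon_0}$, this conditional expectation is smaller than any power of $n$, because $|Z|\le n^{\varepsilon_0}$ w.o.p. and both functions have Gaussian tails. Irregular states also contribute less than any power. By (15), the event $|y|\le2n^{\varepsilon_0}$ has probability at most $Cn^{\delta/2-\tau}\|p_n\|_\infty$. Therefore

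$$\|p_m-p_n\|_\infty\le Cn^{-\delta/2}\big(\|p_n\|_\infty+1\big). \tag{16}$$

Along powers of two, the product of the factors $1+Cn^{-\delta/2}$ converges. So the $p_n$ are bounded along this sequence and converge uniformly, at the stated rate, to a function $p$. One more use of (16) covers all $n$. Since $W_n+n^{-B}G\to W$ in distribution, $p$ is the density of $W$.

Finally, $p_n$ has Lipschitz constant at most $Cn^{\tau+1}$. Thus $|p(w)-p(w')|\le Cn^{-\delta/2}+Cn^{\tau+1}|w-w'|$. Taking $n$ of order $|w-w'|^{-1/(\tau+2)}$ gives Hölder continuity. □

**LEMMA 7**

*If $D$ is positive definite, then $p(w)>0$ for every $w\in\mathcal S$.* □

*Proof:* We first steer $W_t$ close to $w$. For large $N$ put

$$\ell=\lceil(2N)^{4\beta}\rceil,\qquad\sigma=\sqrt{\ell/N},\qquad n_i=N+i\ell,\qquad v_i=N^B(W_{n_i}-w).$$

We have $\|N^B\|=o(N^{1/2-3\beta})$, and $W_N$ converges. So with positive probability the state at $N$ is regular and $|v_0|\le N^{1/2-3\beta}$.

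From a regular state at $n_i\le2N$, (13) gives

$$\frac{v_{i+1}-v_i}\sigma=\ell^{-1/2}\sum_{t=n_i+1}^{n_{i+1}}(N/t)^{A+I}\Pi\xi_t^\theta+\tilde O(N^{-\beta}).$$

The corresponding covariance in Lemma 5 is bounded above and below on $\mathcal S$. Suppose that $|v_i|\ge\sigma$. Using a smooth bump as test function, we see that this increment lies within $1/2$ of $-v_i/|v_i|$ with conditional probability at least $c$. By Lemma 2 the next state is regular w.o.p. Hence, with conditional probability at least $c/2$, it is regular and $|v_{i+1}|\le|v_i|-\sigma/2$.

At most $2N^{1/2-3\beta}/\sigma$ such steps lead to $|v_i|<\sigma$. They take time $O(N^{1-\beta})<N$. So for some nonrandom $n\in[N,2N]$ the event

$$\mathcal A=\{\text{the state at }n\text{ is regular and }|n^B(W_n-w)|\le1\}$$

has positive probability.

Let $I_i$ be the indicator that the state is regular at all of $n,2n,\dots,2^in$. With $m=2^in$, put

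$$p_i^*(w')=m^\tau E\{I_i\,\mathfrak n(m^B(w'-W_m))\mid\mathcal A\}.$$

The proofs of (15) and (16) apply to $p_i^*$, with constants independent of $n$ and $\mathcal A$. Indeed, only regular starting states occur, and replacing $I_i$ by $I_{i+1}$ costs less than any power of $m$, by Lemma 2.

Since $\|p_0^*\|_\infty\le Cn^\tau$, we get $\|p_i^*-p_0^*\|_\infty\le Cn^{\tau-\delta/2}$ for all $i$. Also $p_0^*(w)\ge cn^\tau$ and $p_{2^in}\ge\Pr\{\mathcal A\}p_i^*$. Thus

$$p(w)\ge\Pr\{\mathcal A\}\,n^\tau(c-Cn^{-\delta/2}),$$

which is positive for large $N$. □

*Proof of Theorem 1:* First suppose that Assumption 5 holds. By (12) and Lemma 3,

$$\Phi(\log t,X_t)-W_t=\tilde O\big(\|t^{-A}|_{\mathcal S}\|\,t^{r\alpha}\big).$$

The bound decays like a power of $t$, since $-\mathrm{Re}\,\mu<r|\alpha|$ for every slow $\mu$. By (9), (12) and (14),

$$\vartheta_t-t^AW=\tilde O(t^{-\gamma_1}+t^{-1/2}+t^{2\alpha}).$$

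The Borel–Cantelli lemma gives (a), and Lemma 6 gives (b).

Now drop Assumption 5. Choose an operator norm with $\|T(\theta_f)\|<1$. A small ball $\mathcal K_0=\{|X|\le c\}\subset\mathcal K$, in the adapted inner product, satisfies Assumption 5 with $U=|X|^2/c^2$. On the event $X_N\in\mathcal K_0$, restart the algorithm at time $N$ with the same shocks and with $\mathcal K_0$ in place of $\mathcal K$. Conditionally on the past, (a) and (b) hold for the restarted process, with the same $\Phi$.

The two processes coincide on $\Omega_N=\{X_t\in\mathcal K_0\text{ for all }t\ge N\}$. Indeed, they could first differ only through a proposal in $\mathcal K\setminus\mathcal K_0$, which is impossible on $\Omega_N$. Since $\Omega_c\subset\bigcup_N\Omega_N$, (a) and (b) follow in general.

For (c), decrease $\gamma$ until $\gamma<\min\{2|\alpha|,1/2\}$ and all slow eigenvalues have real part $\alpha$. By (a) and the Jordan form,

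$$\frac{\vartheta_t}{t^\alpha(\log t)^{\nu-1}}=\frac1{(\nu-1)!}\sum_{\mathrm{Re}\,\mu=\alpha}t^{\mathrm i\,\mathrm{Im}\,\mu}(A-\mu I)^{\nu-1}\Pi_\mu W+o(1).$$

The summands lie in linearly independent subspaces. So the norm of the sum is comparable, uniformly in $t$, to $\sum_\mu|(A-\mu I)^{\nu-1}\Pi_\mu W|$. This vanishes only when $W$ lies in a fixed proper subspace of $\mathcal S$, which has probability zero by (b). □

*Proof of Theorem 2:* Part (a) follows from Lemmas 3, 6 and 7. The last sentence of (b) follows from (5), because the limit measure gives positive mass to a ball around zero and none to its boundary. It remains to prove (5).

*The case $\gamma<1/2$.* The vector $Z_t=t^{\gamma}t^AW$ has density $t^{-\kappa}p(t^{-\gamma}t^{-A}\,\cdot\,)$ on $\mathcal S$, and $t^{-\gamma}t^{-A}\to0$ there. Hence

$$t^\kappa E\psi(Z_t)\to p(0)\int_{\mathcal S}\psi(a)\,da,\qquad\Pr\{|Z_t|\le K\}\le C_Kt^{-\kappa}.$$

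By Lemma 3, (12) and (14), for every $\varrho\in(0,1/2)$ we have w.o.p.

$$|t^\gamma\vartheta_t-Z_t|\le\varrho\,(|t^\gamma\vartheta_t|+1).$$

If either vector lies in the support of $\psi$, then both are bounded by a constant and they differ by at most $C\varrho$. So $\limsup t^\kappa E|\psi(t^\gamma\vartheta_t)-\psi(Z_t)|$ is at most a constant times the modulus of continuity of $\psi$ at $C\varrho$. Letting $\varrho\to0$ proves (5).

*The case $\gamma=1/2$.* Now $\kappa=\tau$. It suffices to treat smooth $\psi$ with compact support, since the general case follows by approximation from above and below. Put $Y_n=\sqrt n\,\vartheta_n$, and denote the integral in (5) by $I(\psi)$. For $M\ge1$ let

$$u_M(y)=E\psi(M^By+G_M),\qquad G_M\sim\mathcal N\Big(0,\int_0^{\log M}e^{sB}De^{sB^T}ds\Big).$$

Then $u_1=\psi$ and $u_{MM'}(y)=Eu_{M'}(M^By+G_M)$.

The covariance of $(M^{-B}\Pi G_M,\ (I-\Pi)G_M)$ tends to $\Sigma\oplus P$, its cross term being $O(M^{-c})$. Since $D$ is positive definite, this covariance is uniformly bounded and uniformly nonsingular on $\mathcal S\times\ker\Pi$ for $M\ge2$. With $\mathfrak n_M$ the corresponding density,

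$$u_M(y)=M^{-\tau}\int_{\mathcal S}\int_{\ker\Pi}\psi(a+a')\,\mathfrak n_M\big(M^{-B}a-\Pi y,\ a'-M^B(I-\Pi)y\big)\,da'\,da .$$

The inner integral is absent if $\Pi=I$. It follows that, for $M=1$ and for $M\ge2$,

$$\|u_M\|_{C^3}\le CM^{-\tau},\qquad|u_M(y)|\le CM^{-\tau}e^{-c|\Pi y|^2}, \tag{17}$$

and that $M^\tau u_M(y)\to\mathfrak n(\Pi y)I(\psi)$ as $M\to\infty$.

Let $M=m/n\in[2,4]$, and let $t=m$ or $t\ge2m$. We claim that

$$t^\tau\big|Eu_{t/m}(Y_m)-Eu_{t/n}(Y_n)\big|\le Cn^{-\delta/2}. \tag{18}$$

Consider the event $\mathcal W_n=\{|X_n|\le n^{\varepsilon_0-1/2}\}$. On it, (12) gives $|n^BW_n-\Pi Y_n|\le Cn^{3\varepsilon_0-1/2}$, and so $|n^BW_n|\le Cn^{\varepsilon_0}$. By (15) and Lemma 6,

$$\Pr\{\mathcal W_n\}\le Cn^{\delta/2-\tau}. \tag{19}$$

From a regular state in $\mathcal W_n$, (8) gives $X_i=\tilde O(n^{\varepsilon_0-1/2})$ for $n\le i\le m$. Apply Lemma 1 to $e^{(\log m-s)A}\vartheta$, whose drift is $O(|X|^2)$. This gives

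$$Y_m=M^BY_n+\sqrt m\sum_{i=n+1}^m\frac1i(m/i)^A\xi_i^\theta+\tilde O(n^{2\varepsilon_0-1/2}).$$

Lemma 5 applies to $Y_m-M^BY_n$, with covariance $\mathrm{Cov}(G_M)+O(1/n)$. By (17), the conditional expectation of $u_{t/m}(Y_m)-u_{t/n}(Y_n)$ is $O((n/t)^\tau n^{-\delta})$. Together with (19), this gives a contribution of the size claimed in (18).

Outside $\mathcal W_n$, Lemma 3 and (8) give w.o.p. $|X_m|\ge c|X_n|$. The first bound in (9), together with (12), then gives w.o.p.

$$\min\{|\Pi Y_n|,\ |\Pi Y_m|,\ |n^BW_n|\}\ge cn^{\varepsilon_0}. \tag{20}$$

By (17), this part and all exceptional events contribute at most $C_j(n/t)^\tau n^{-j}$ to the difference of expectations, for every $j$. This proves (18).

Sum (18) along $n,2n,\dots,2^in,t$, where $2\le t/(2^in)<4$. Letting $t\to\infty$ with $n$ fixed, bounded convergence gives

$$\limsup_{t\to\infty}\big|t^\tau E\psi(Y_t)-I(\psi)\,n^\tau E\,\mathfrak n(\Pi Y_n)\big|\le Cn^{-\delta/2}.$$

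Finally, compare $n^\tau E\,\mathfrak n(\Pi Y_n)$ with $p_n(0)=n^\tau E\,\mathfrak n(n^BW_n)$. By (19), the event $\mathcal W_n$ contributes $O(n^{\delta/2+3\varepsilon_0-1/2})=o(1)$ to the difference. By (20), its complement contributes $o(1)$. Since $p_n(0)\to p(0)$, letting $n\to\infty$ proves (5). □
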